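# Choosing the missing responses in an additive model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In double sampling, the covariates are recorded on $n$ units and the response on only $k$ of them, chosen by the statistician. We determine how well the response mean can then be estimated under a heteroscedastic additive model. The covariate density and the error scale are Hölder continuous and bounded away from zero, the regression function is Hölder continuous, and the lower bounds assume normal errors. If the density is Lipschitz, we obtain the exact local minimax constant over all sequential designs, for every limiting sampling fraction. When $k/n\to0$, it is the squared cost of an optimal transport problem over signed measures with the covariate marginals. It equals Neyman's constant only if the error scale is itself additive, and it can be smaller by a factor exponential in the dimension. When $k/n$ has a positive limit, there is a threshold. The whole gain from additivity is attainable if the Hölder exponents of the density and of the regression function add up to more than $1/2$, and none of it is attainable if they add up to less.

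**KEYWORDS** Additive models; Double sampling; Missing responses; Neyman allocation; Optimal transport

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62K05; 62D05; 49Q22

## 1. Introduction

Consider independent observations that follow the regression model

$$y_i=m(\mathbf x_i)+\sigma(\mathbf x_i)\epsilon_i,\qquad m(\mathbf x)=\mu+\sum_{\alpha=1}^d g_\alpha(x_\alpha),\qquad 1\le i\le n, \tag{1}$$

with centered components $g_\alpha$, so that $\mu$ is the response mean. The usual reason for assuming additivity is that it allows $m$ to be estimated at univariate rates (Hastie and Tibshirani, 1990). It can also lower the variance with which a scalar parameter is estimated, as Yu et al. (2011) showed for partly linear models.

Boente and Martínez (2016) studied model (1) with responses missing at random. Their marginal integration estimators require a preliminary estimator of $\mu$, and the ones they use ignore additivity. They also assume that the probability $p(\mathbf x)$ of observing a response is bounded away from zero. One of their motivations is the double sampling scheme of Neyman (1938), in which responses are missing because they are expensive. In that scheme $p$ is chosen by the statistician. This raises a question that seems not to have been studied: *which responses should be left missing when the regression function is additive?*

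For an unrestricted regression function the answer is Neyman allocation, in which $p$ is proportional to $\sigma$ and truncated at one. See Gilbert et al. (2014) and, for continuous covariates and general parameters, Wang et al. (2023). Armstrong (2022) proved that sequential designs cannot improve on the optimized efficiency bound.

For finite-dimensional linear models, the relevant theory is that of $c$-optimal designs (Elfving, 1952) and of designs bounded by a given measure (Wynn, 1977). Tao et al. (2020) use the Neyman–Pearson lemma to design two-phase studies for regression coefficients. Royall (1992) and Nedyalkova and Tillé (2008) show that Neyman's rule remains optimal in a linear model when the regressors explain the heteroscedasticity. None of these results gives the minimax risk in model (1), where the components are infinite-dimensional and the covariate density is unknown.

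We answer the question for densities and scales that are bounded away from zero, with Hölder conditions on the density, the scale and $m$. The lower bounds are for normal errors. There are three main findings.

First, the optimal design is usually far from Neyman's. If $\sigma$ is analytic and not additive, and the budget is binding, the optimal $p$ takes only the values $0$ and $1$. As the sampling fraction vanishes, the optimal variance tends to the squared cost of a transport problem with cost function $\sigma$, in which negative mass is allowed.

Second, when the covariate density is Lipschitz, this variance gives the exact local minimax risk over all sequential designs. It is attained without knowledge of the density, of $\sigma$ or of $m$, however small the Hölder exponent of $m$ is.

Third, some smoothness is necessary. For a positive sampling fraction, if the exponents of the density and of $m$ add up to less than $1/2$, the minimax constant returns to Neyman's value. The threshold $1/2$ is sharp and does not depend on $d$.

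The convex duality that we use is in the spirit of Elfving and Wynn. A similar link between an optimal allocation of mass and a transport cost appears in shape optimization (Bouchitté and Buttazzo, 2001). Our estimator combines calibration (Deville and Särndal, 1992) with augmented weighting (Robins et al., 1994). Binning was used to exploit marginal information by Bickel et al. (1991); see also Berrett (2024). Our last lower bound uses correlated rough perturbations, an idea from Robins and Ritov (1997) and Robins et al. (2009). In the latter paper a lack of smoothness changes the rate, whereas here it changes only the constant.

Section 2 introduces the designs and the estimators, Section 3 states the results, and Section 4 solves two families of examples. All proofs are given in the Appendix.

## 2. The designs and the estimators

Let $\mathbf X$ have distribution $P$ and density $f$ on $\mathcal C=[0,1]^d$, $d\ge2$. We write $\mathbb Eu$ for $\mathbb Eu(\mathbf X)$, and $\mathcal A$ for the space of additive functions in $L^2=L^2(P)$, constants included.

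A *procedure with budget* $k$ observes $\mathbf x_1,\dots,\mathbf x_n$, measures the responses of at most $k$ distinct units, one at a time, and returns an estimator $\widehat\mu$. Each choice of a unit may depend on all the covariates, on the responses already measured and on an independent randomization. We set $\delta_i=1$ if $y_i$ is measured and $\delta_i=0$ otherwise. The limit of $k/n$ is denoted by $\rho$.

### 2.1. Weighted estimators

Suppose for the moment that the $\delta_i$ are drawn independently with probabilities $p(\mathbf x_i)=(k/n)q(\mathbf x_i)$. For a weight $w$ that vanishes where $q$ does, the variable

$$\frac1n\sum_{i=1}^n\Big[m(\mathbf x_i)+\frac{\delta_i\,w(\mathbf x_i)}{p(\mathbf x_i)}\{y_i-m(\mathbf x_i)\}\Big]$$

has mean $\mu$ and variance $\{(k/n)\mathrm{Var}\,m(\mathbf X)+V(q,w)\}/k$, where

$$V(q,w)=\mathbb E(\sigma^2w^2/q),\qquad 0/0=0.$$

Its mean remains $\mu$ when $m$ is replaced by an arbitrary function only if $w\equiv1$. If the replacement is additive, it is enough that $w$ belongs to

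$$\mathcal W=\{w\in L^2:\ \mathbb E(w(\mathbf X)\mid X_\alpha)=1,\ 1\le\alpha\le d\}.$$

Let $\mathcal Q_\rho$ be the set of bounded measurable $q\ge0$ with $\mathbb Eq\le1$ and $\rho q\le1$. Define

$$R(\rho)=\inf_{q\in\mathcal Q_\rho,\,w\in\mathcal W}V(q,w),\qquad N(\rho)=\inf_{q\in\mathcal Q_\rho}V(q,1). \tag{2}$$

Thus $N(\rho)$ is the value of Neyman allocation, and $R(\rho)\le N(\rho)$. A pair $(q,w)$ that attains $R(\rho)$ is called *optimal*, and $p=\rho q$ is then an *optimal design*.

### 2.2. Our proposal

The set $\mathcal W$ depends on the unknown density, so a proposed weight has to be corrected from the data. A *plan* consists of a number $\kappa\in(0,1)$ and bounded functions $q,w,m^\circ$ with $\inf q>0$ and $\rho q\le1$. Here $m^\circ$ is a guess for $m$.

Divide $\mathcal C$ into $K^d$ equal cubes, and let $w_K$ be the function whose value on each cube is the Lebesgue average of $w$ there. Let $\mathcal A_K$ be the space of additive functions that are constant on the cubes. We identify a function with its vector of values at $\mathbf x_1,\dots,\mathbf x_n$, and denote by $\Pi$ the least squares projection of $\mathbb R^n$ onto $\mathcal A_K$. Put

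$$\mathbf W=\mathbf 1+(I-\Pi)(w_K-\mathbf 1),\qquad p_i=(1-\kappa)\frac kn\,\frac{q(\mathbf x_i)}{\max(1,\bar q)},\qquad \bar q=\frac1n\sum_{i=1}^nq(\mathbf x_i).$$

The weights $W_i$ reproduce the $d$ marginal histograms of the full sample exactly, and $p_i\le1$ for large $n$. Draw the $\delta_i$ independently with probabilities $p_i$, and set

$$\widehat\mu=\frac1n\sum_{i=1}^nW_i\Big[m^\circ(\mathbf x_i)+\frac{\delta_i}{p_i}\{y_i-m^\circ(\mathbf x_i)\}\Big]. \tag{3}$$

If $\sum_i\delta_i>k$, we measure nothing and return $0$. The plan itself will be selected from a pilot sample of size $\lfloor k^{1/2}\rfloor$.

## 3. Optimality

### 3.1. Assumptions and notation

Fix $L>3$ and $\beta_f,\beta_m,\beta_\sigma\in(0,1]$, and put $\beta=\beta_f+\beta_m$. By a Hölder norm we mean the sum of the supremum norm and the Hölder seminorm.

**D1.** The errors are i.i.d. and independent of the covariates, with $\mathbb E\epsilon=0$, $\mathbb E\epsilon^2=1$ and $\mathbb E\epsilon^4\le L$.

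**D2.** The parameter $\theta=(f,m,\sigma)$ belongs to the set $\Theta$ defined as follows: $m$ is additive, $f\ge1/L$, $\sigma\ge1/L$, and the Hölder norms of $f,m,\sigma$ of orders $\beta_f,\beta_m,\beta_\sigma$ are at most $L$.

**H1.** $k=k_n\le n$, $k\to\infty$ and $k/n\to\rho\in[0,1]$.

**H2.** $k/n^{2\beta}\to0$.

**H3.** $k/n^{4\beta/(1+2\beta)}\to\infty$.

The set $\Theta$ is compact in the supremum norm. We call $\theta$ *interior* if the bounds in **D2** are strict. Define

$$\|u\|_\rho^2=\sup_{q\in\mathcal Q_\rho}\mathbb E(qu^2),\qquad J_\rho(a)=2\,\mathbb Ea-\|a/\sigma\|_\rho^2 .$$

So $\|u\|_\rho^2$ is the average of $u^2$ over the fraction $\rho$ of the population where it is largest, and $\|u\|_0$ is the essential supremum of $|u|$.

**Remark 3.1.** If $f$ is Lipschitz, as in Boente and Martínez (2016), then $\beta>1$ and **H2** holds for every budget. If $\rho>0$, then **H2** means $\beta>1/2$ and **H3** means $\beta<1/2$.

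### 3.2. The optimal design

**Theorem 3.2.1.** *Assume* **D2**.

(a) *For $0\le\rho\le1$, we have $R(\rho)=\max_{a\in\mathcal A}J_\rho(a)$. An optimal pair exists if $\rho>0$.*

(b) *Let $0<\rho<1$ and let $a^*$ be a maximizer in* (a). *Choose $\lambda\ge0$ with $P(|a^*|>\lambda\sigma)\le\rho\le P(|a^*|\ge\lambda\sigma)$. Then, almost everywhere, every optimal design equals $1$ on $\{|a^*|>\lambda\sigma\}$ and $0$ on $\{|a^*|<\lambda\sigma\}$.*

(c) *In* (b), *suppose that $\sigma$ is $C^2$ and that at almost every point some derivative $\partial_\alpha\partial_{\alpha'}\sigma$, $\alpha\ne\alpha'$, is nonzero. Suppose also that $R(\rho)>\rho R(1)$, which holds if $\rho<\min\sigma^2/\mathbb E\sigma^2$. Then the optimal design is unique up to null sets, and it is the indicator of a set of probability $\rho$.*

(d) *If $\rho\max\sigma\le\mathbb E\sigma$, then $N(\rho)=(\mathbb E\sigma)^2$, and $R(\rho)=N(\rho)$ if and only if $\sigma$ is additive.*

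The condition $R(\rho)>\rho R(1)$ says that the budget is binding, in the sense that measuring all the responses would be strictly better. Every analytic scale that is not additive satisfies the derivative condition in (c). For such scales and budgets, no design with $\inf p>0$ is optimal.

Let $\Gamma$ be the set of finite *signed* measures on $\mathcal C$ with the same $d$ one-dimensional marginals as $P$, and put

$$T=\inf_{\gamma\in\Gamma}\int\sigma\,d|\gamma| . \tag{4}$$

**Theorem 3.2.2.** *Assume* **D2**.

(a) *The infimum in* (4) *is attained, $T=\max\{\mathbb Ea: a\in\mathcal A,\ |a|\le\sigma\}$, and $R(\rho)\downarrow R(0)=T^2$ as $\rho\downarrow0$.*

(b) *Let $(q_\rho,w_\rho)$ be optimal pairs. Every sequence $\rho\to0$ has a subsequence along which $w_\rho\,dP$ converges weakly to a minimizer $\gamma$ of* (4), *and $q_\rho\,dP$ converges weakly to $\sigma\,d|\gamma|/T$.*

Neyman allocation corresponds to the choice $\gamma=P$. Under additivity, $P$ may be replaced by any measure with the same marginals, and Neyman's rule is then applied to the cheapest one. In particular, $T$ does not depend on the copula of the covariates.

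### 3.3. The minimax risk

Write

$$B_R(\theta)=\rho\,\mathrm{Var}\,m(\mathbf X)+R(\rho),\qquad B_N(\theta)=\rho\,\mathrm{Var}\,m(\mathbf X)+N(\rho).$$

**Theorem 3.3.1.** *Under* **D1**, **D2**, **H1** *and* **H2**, *there are procedures with budget $k$, depending neither on $\theta$ nor on the error distribution, such that*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\big\{k\,\mathbb E_\theta(\widehat\mu-\mu)^2-B_R(\theta)\big\}\le0 .$$

*Without* **H2**, *the same statement holds with $B_N$ in place of $B_R$.*

For $r>0$, define the local minimax risk

$$\mathcal M_n(\theta_0,r)=\inf\ \sup_{\theta\in\Theta,\ \|\theta-\theta_0\|_\infty\le r}k\,\mathbb E_\theta(\widehat\mu-\mu)^2,$$

where the infimum is over all procedures with budget $k$.

**Theorem 3.3.2.** *Assume* **H1** *and standard normal errors. Let $\theta_0\in\Theta$ be interior and $r>0$. Then*

(a) $\liminf_n\mathcal M_n(\theta_0,r)\ge B_R(\theta_0)$;

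(b) $\liminf_n\mathcal M_n(\theta_0,r)\ge B_N(\theta_0)$ *if* **H3** *holds.*

Both $B_R$ and $B_N$ are continuous on $\Theta$, by Lemma A.1. The two theorems therefore give the following result.

**Corollary 3.3.1.** *Under the assumptions of Theorem 3.3.2, as $r\to0$, both the upper and the lower limit in $n$ of $\mathcal M_n(\theta_0,r)$ converge to $B_R(\theta_0)$ under* **H2**, *and to $B_N(\theta_0)$ under* **H3**. *In particular:*

(a) *if $f$ is restricted to be Lipschitz ($\beta_f=1$) and $k/n\to0$, the local minimax constant is $T^2$;*

(b) *if $\rho>0$, the constant is $B_R(\theta_0)$ when $\beta>1/2$ and $B_N(\theta_0)$ when $\beta<1/2$.*

**Remark 3.3.1.** The threshold is present even when nothing is missing. For $k=n$ we have $B_N=\mathrm{Var}(Y)$, and identity (A.1) below shows that $B_R<B_N$ unless $\sigma^2$ is additive. Hence the sample mean is locally asymptotically minimax for $\beta<1/2$, while for $\beta>1/2$ it can be improved whenever $\sigma^2$ is not additive.

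**Remark 3.3.2.** We do not determine the constant when neither **H2** nor **H3** holds. This can happen only if $\beta=1/2$, or if $\beta<1/2$ and $\rho=0$. Also, the selection of the plan in Theorem 3.3.1 rests on a compactness argument, which gives no rate for the approach to the limit.

## 4. Two explicit solutions

### 4.1. Two covariates

With moderate heteroscedasticity, negative mass is not needed. Let $F_\alpha$ be the distribution function of $X_\alpha$.

**Proposition 4.1.** *Assume* **D2**, *$d=2$ and $\max\sigma\le3\min\sigma$. Then* (4) *is attained by a probability measure. If also $\sigma$ is $C^2$ with $\partial_1\partial_2\sigma\ge0$, then*

$$T=\int_0^1\sigma\big(F_1^{-1}(u),F_2^{-1}(1-u)\big)\,du .$$

In the last case an optimal $\gamma$ lives on the curve $F_1(x_1)+F_2(x_2)=1$. Responses taken on this curve do not identify $g_1$ or $g_2$, but they do identify $\mu$.

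### 4.2. A log-linear scale

Let $z\approx1.2785$ be the solution of $e^z(z-1)=1$.

**Proposition 4.2.** *Assume* **D2**, *with uniform marginals and $\sigma(\mathbf x)=\exp(c\sum_\alpha x_\alpha)$, where $0<c\le z$. Then*

$$T=\begin{cases}e^{cd/2},& cd\le2z,\\[2pt] e^z\,cd/2-1,& cd\ge2z.\end{cases}$$

The minimizer constructed in the proof has its positive part on the hyperplane $\sum_\alpha x_\alpha=\min(d/2,z/c)$. When $cd>2z$, it also has a negative atom at the origin. Some responses are then taken at the least noisy corner in order to be subtracted.

For independent covariates, Neyman's constant is $N(0)=\{(e^c-1)/c\}^{2d}$. It grows exponentially in $d$, whereas $T^2$ grows quadratically. Table 1 shows that most of the gain comes from the design rather than from the weights. Its entries are limits as $k/n\to0$ with $d$ fixed.

**Table 1.** Variance constants for $f\equiv1$, $c=1$ and $\rho=0$, computed from the closed formulas.

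| | $d=2$ | $d=5$ | $d=10$ |
|---|---|---|---|
| Neyman design, $w\equiv1$ | 8.72 | 224 | $5.03\times10^4$ |
| Neyman design, best $w\in\mathcal W$ | 8.66 | 212 | $4.10\times10^4$ |
| Optimal design, $T^2$ | 7.39 | 63.6 | 287 |

## Appendix

The space $\mathcal A$ is closed in $L^2$. Indeed, by **D2** the norm of $L^2$ is equivalent to the Lebesgue $L^2$ norm, for which the constants and the centered components are orthogonal.

To treat $R$ and $N$ together, let $\mathcal L$ be either $\mathcal A$ or $L^2$, and put

$$\mathcal W_{\mathcal L}=\{w\in L^2:\mathbb E(wa)=\mathbb Ea\text{ for all }a\in\mathcal L\}.$$

Let $R_{\mathcal L}(\rho)$ be the infimum of $V$ over $\mathcal Q_\rho\times\mathcal W_{\mathcal L}$, so that $R_{\mathcal A}=R$ and $R_{L^2}=N$. Take $(q,w)$ in this set with $V(q,w)<\infty$, and $a\in\mathcal L$ with $\|a\|_\rho<\infty$. Expanding the square gives

$$V(q,w)=J_\rho(a)+\Big\{\|a/\sigma\|_\rho^2-\mathbb E\frac{qa^2}{\sigma^2}\Big\}+\mathbb E\frac{(\sigma w-qa/\sigma)^2}{q}. \tag{A.1}$$

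The last two terms are nonnegative.

We also need the following form of the Neyman–Pearson lemma. Let $\rho>0$, and let $\lambda\ge0$ satisfy $P(|u|>\lambda)\le\rho\le P(|u|\ge\lambda)$. Since $qu^2=\lambda^2q+q(u^2-\lambda^2)$,

$$\|u\|_\rho^2=\lambda^2+\rho^{-1}\mathbb E(u^2-\lambda^2)_+ . \tag{A.2}$$

Moreover, any $q$ that attains the supremum has $\rho q=1$ on $\{|u|>\lambda\}$ and $q=0$ on $\{|u|<\lambda\}$.

**Lemma A.1.** *Assume* **D2**.

(a) *$R_{\mathcal L}(\rho)=\max_{\mathcal L}J_\rho$. The infimum defining $R_{\mathcal L}(\rho)$ is attained if $\rho>0$, and $R_{\mathcal L}(\rho)\downarrow R_{\mathcal L}(0)$ as $\rho\downarrow0$.*

(b) *The supremum of $J_\rho$ over the Lipschitz functions in $\mathcal L$ is also $R_{\mathcal L}(\rho)$.*

(c) *$R_{\mathcal L}(\rho)$ is a continuous function of $\theta\in\Theta$.*

**Proof.** (a) By (A.1), $R_{\mathcal L}(\rho)\ge\sup_{\mathcal L}J_\rho$. The functional $J_\rho$ is the infimum over $q\in\mathcal Q_\rho$ of the continuous concave functionals

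$$J(q,a)=2\mathbb Ea-\mathbb E(qa^2/\sigma^2),$$

so it is weakly upper semicontinuous. Since $1\in\mathcal Q_\rho$, the sets $\{J_\rho\ge0\}$ are bounded in $L^2$, uniformly in $\rho$. Hence $J_\rho$ has a maximizer $a_\rho$ in $\mathcal L$.

Let $\rho>0$. Then $\mathcal Q_\rho$ is convex and weak\* compact in $L^\infty$, and $J(\cdot,a)$ is affine and weak\* continuous. The minimax theorem of Sion (1958) gives $q^*\in\mathcal Q_\rho$ such that

$$J(q^*,a)\le J_\rho(a_\rho)\le J(q^*,a_\rho)\quad\text{for all }a\in\mathcal L.$$

So $a_\rho$ maximizes $J(q^*,\cdot)$. The first-order condition says that $w^*=q^*a_\rho/\sigma^2$ belongs to $\mathcal W_{\mathcal L}$. Both remainders in (A.1) vanish at $(q^*,w^*,a_\rho)$, and therefore

$$R_{\mathcal L}(\rho)=V(q^*,w^*)=J_\rho(a_\rho)=\mathbb Ea_\rho .$$

Now let $a$ be a weak limit of $a_\rho$ along a sequence $\rho\downarrow0$. The sets $\mathcal Q_\rho$ increase to $\mathcal Q_0$. For each $\rho'>0$,

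$$J_{\rho'}(a)\ge\limsup J_{\rho'}(a_\rho)\ge\lim R_{\mathcal L}(\rho).$$

Taking the infimum over $\rho'$ gives $J_0(a)\ge\lim R_{\mathcal L}(\rho)\ge R_{\mathcal L}(0)\ge\sup_{\mathcal L}J_0$. All these quantities are therefore equal.

(b) For $\rho>0$, the functional $J_\rho$ is continuous on $L^2$, and Lipschitz functions are dense in $\mathcal L$. For $\rho=0$ and bounded $a\in\mathcal L$, put

$$a^s(\mathbf x)=\int_{\mathcal C}a((1-s)\mathbf x+s\mathbf u)\,d\mathbf u .$$

This is a Lipschitz function in $\mathcal L$. As $s\downarrow0$, it converges to $a$ in $L^1$. The uniform continuity of $\sigma$ gives $\|a^s/\sigma\|_0\le(1+o(1))\|a/\sigma\|_0$.

(c) Optimizing over scalar multiples of $a$ gives

$$R_{\mathcal L}(\rho)^{1/2}=\sup_{a\in\mathcal L\setminus\{0\}}\mathbb Ea/\|a/\sigma\|_\rho\le L .$$

Let $\|\theta-\theta'\|_\infty\le r$. If $q$ is feasible under $f$, then $qf/\{(1+Lr)f'\}$ is feasible under $f'$, and symmetrically. So the two versions of $\|a/\sigma\|_\rho$ differ by a factor $1+O(r)$, uniformly in $a$. The two versions of $\mathbb Ea$ differ by at most $rL^2\|a/\sigma\|_\rho$. □

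**Proof of Theorem 3.2.1.** Part (a) is contained in Lemma A.1. By (A.1), an optimal $q$ attains $\|a^*/\sigma\|_\rho^2$, so (b) follows from the statement after (A.2).

(c) We have $R(\rho)\ge\min\sigma^2$, by taking $a$ constant, and $R(1)\le\mathbb E\sigma^2$. This proves the sufficient condition.

Suppose that $\lambda=0$. Then the optimal weight is $w^*=a^*/(\rho\sigma^2)$, so that $\mathbb E(a^{*2}/\sigma^2)=\rho\,\mathbb Ea^*$. It follows that $R(1)\ge J_1(a^*/\rho)=R(\rho)/\rho$, contrary to the assumption. Hence $\lambda>0$, and it remains to show that $S=\{a^*=c\sigma\}$ is a null set for every $c\ne0$.

If it is not, the Lebesgue density theorem gives a cube $Q$ on which some $\partial_\alpha\partial_{\alpha'}\sigma$ does not vanish, and such that $S$ fills more than $3/4$ of $Q$. Take $\mathbf U,\mathbf U'$ independent and uniform on $Q$. Form four points from $\mathbf U$ by replacing neither, one or both of its coordinates $\alpha,\alpha'$ by those of $\mathbf U'$. Each point is uniform on $Q$, so all four lie in $S$ with positive probability. The mixed second difference of $a^*$ over these points is zero, while that of $c\sigma$ is almost surely nonzero. This is a contradiction.

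(d) The Cauchy–Schwarz inequality gives $V(q,1)\ge(\mathbb E\sigma)^2$, with equality at $q_N=\sigma/\mathbb E\sigma\in\mathcal Q_\rho$. If $\sigma$ is additive, then $R(\rho)\ge J_\rho(\sigma\,\mathbb E\sigma)=(\mathbb E\sigma)^2$. Conversely, if $R(\rho)=N(\rho)$, then $(q_N,1)$ is optimal. The last term of (A.1) then forces $a^*=\sigma\,\mathbb E\sigma$, so $\sigma$ is additive. □

**Proof of Theorem 3.2.2.** (a) By Lemma A.1, $R(0)^{1/2}=\max\{\mathbb Ea:a\in\mathcal A,\ |a|\le\sigma\}$, and the supremum over continuous $a$ is the same. Give $C(\mathcal C)$ the norm $\max|a/\sigma|$. On the subspace of additive functions, the functional $a\mapsto\mathbb Ea$ then has norm $R(0)^{1/2}$. By the Riesz representation theorem, its continuous extensions to $C(\mathcal C)$ are the measures $\gamma\in\Gamma$, with norms $\int\sigma\,d|\gamma|$. By the Hahn–Banach theorem, the smallest of these norms is attained and equals $R(0)^{1/2}$.

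(b) Put $r_\rho=R(\rho)^{1/2}$, which tends to $T>0$. The Cauchy–Schwarz inequality gives $\mathbb E(\sigma|w_\rho|)\le r_\rho$. Along a subsequence, $w_\rho\,dP\to\gamma\in\Gamma$ and $\sigma|w_\rho|\,dP\to\nu$ weakly, with $\nu\ge\sigma|\gamma|$. Then

$$T\le\int\sigma\,d|\gamma|\le\nu(\mathcal C)\le T.$$

So $\gamma$ is a minimizer and $\nu=\sigma|\gamma|$. Finally,

$$\big(\mathbb E\big|\sigma|w_\rho|-r_\rho q_\rho\big|\big)^2\le\mathbb E\frac{(\sigma|w_\rho|-r_\rho q_\rho)^2}{q_\rho}\le2r_\rho^2-2r_\rho\,\mathbb E(\sigma|w_\rho|)\to0 .\qquad\square$$

The next lemma shows that calibration changes a nearly balanced weight very little whenever $K/n\to0$, even though some marginal bins may be empty. We write $P_n$ for the empirical measure, $\|u\|_n^2=P_nu^2$, and

$$\eta(v)=\sup\{|\mathbb E(va)|:a\in\mathcal A,\ \|a\|_\infty\le1\}.$$

In Lemmas A.2 and A.3, $C$ denotes constants that depend only on $d$ and $L$.

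**Lemma A.2.** *If $1/L\le f\le L$ and $|v|\le M$, then $\mathbb E\|\Pi v\|_n^2\le C\{M\eta(v)+M^2\sqrt{K/n}\}$.*

**Proof.** Put $D=4d+1$ and $A=2L^2D(D+1)M$, and let $\bar a$ denote $a$ clipped to $[-A,A]$. Since $A\ge M$, clipping does not decrease $2va-a^2$. Thus

$$\|\Pi v\|_n^2=\max_{a\in\mathcal A_K}P_n(2va-a^2)\le\sup_{a\in\mathcal A_K}P_n(2v\bar a-\bar a^2).$$

The space $\mathcal A_K$ has dimension at most $dK$, so the clipped functions form a VC-subgraph class of index at most $dK+2$. Such a class has $L^2(Q)$-entropy at most $CK\log(C/s)$ at radius $sA$, $0<s<1$, for every probability measure $Q$. The map $\bar a\mapsto2v\bar a-\bar a^2$ is $4A$-Lipschitz, so the uniform entropy maximal inequality gives

$$\mathbb E\sup_{a\in\mathcal A_K}|(P_n-P)(2v\bar a-\bar a^2)|\le CA^2\sqrt{K/n}$$

(van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1). It remains to bound $\mathbb E(2v\bar a-\bar a^2)$ for a fixed $a$.

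Write $a=c+\sum_\alpha a_\alpha$, where each $a_\alpha$ has median zero under Lebesgue measure. Let $r$ be the Lebesgue measure of $\{|a|>A\}$. For independent uniform variables $U,U'$, the difference $a_\alpha(U)-a_\alpha(U')$ is a difference of values of $a$ at two points, each uniform on $\mathcal C$. The median property then gives

$$\Pr(|a_\alpha(U)|>2A)\le2\Pr(|a_\alpha(U)-a_\alpha(U')|>2A)\le4r .$$

Hence $G=\{|a|\le A,\ \max_\alpha|a_\alpha|\le2A\}$ satisfies $P(G^c)\le LDr$.

If $G$ is empty, put $\tilde a=0$. Otherwise $|c|\le(2d+1)A$, and we put $\tilde a=c+\sum_\alpha a_\alpha1\{|a_\alpha|\le2A\}$. In both cases $\tilde a$ is additive, $|\tilde a|\le DA$, and $\tilde a=\bar a$ on $G$. Therefore

$$\mathbb E(2v\bar a-\bar a^2)\le2DA\,\eta(v)+2M(D+1)A\,LDr-A^2r/L=2DA\,\eta(v).\qquad\square$$

**Lemma A.3.** *Assume* **D1**, **D2** *and* **H1**. *Fix a plan, and put $M=\|w-1\|_\infty$ and $\tilde\sigma^2=\sigma^2+(m-m^\circ)^2$. Suppose that either $w\equiv1$, or $K/n\to0$ and $kK^{-2\beta}\to0$. Then the procedure of Section 2.2 satisfies $k\,\mathbb E_\theta(\widehat\mu-\mu)^2\le U(\theta)+o(1)$ uniformly on $\Theta$, where*

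$$U(\theta)=\rho\,\mathrm{Var}\,m(\mathbf X)+\frac{\max(1,\mathbb Eq)}{1-\kappa}\Big[\Big(\mathbb E\frac{\tilde\sigma^2w^2}{q}\Big)^{1/2}+C\Big\{\Big\|\frac{\tilde\sigma^2}{q}\Big\|_\infty M\,\eta(w-1)\Big\}^{1/2}\Big]^2 .$$

**Proof.** Since $\sum_ip_i\le(1-\kappa)k$, Chernoff's bound gives $\Pr(\sum_i\delta_i>k)\le e^{-\kappa^2k/2}$. This event adds $o(1)$ to the normalized risk, so it suffices to study (3). We have $\widehat\mu-\mu=E_1+E_2+E_3$, where

$$E_1=P_nm-\mu,\qquad E_2=\frac1n\sum_i(W_i-1)m(\mathbf x_i),$$

$$E_3=\frac1n\sum_iW_i\Big\{\Big(\frac{\delta_i}{p_i}-1\Big)(m-m^\circ)(\mathbf x_i)+\frac{\delta_i}{p_i}\sigma(\mathbf x_i)\epsilon_i\Big\}.$$

Clearly $k\,\mathbb EE_1^2\to\rho\,\mathrm{Var}\,m(\mathbf X)$.

If $w\equiv1$, then $\mathbf W=\mathbf 1$ and $E_2=0$. Otherwise, let $m_K$ be formed from the Lebesgue averages of $m$ on the cubes. It belongs to $\mathcal A_K$, so it is orthogonal to $\mathbf W-\mathbf 1$, and $m$ may be replaced by $m-m_K$ in $E_2$. We have $|m-m_K|\le CK^{-\beta_m}$. On a cube $Q$ with center $\mathbf x_Q$,

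$$|\mathbb E(m-m_K\mid\mathbf X\in Q)|=\frac1{P(Q)}\Big|\int_Q(m-m_K)\{f-f(\mathbf x_Q)\}\,d\mathbf x\Big|\le CK^{-\beta}.$$

The vector $\mathbf W$ depends only on the cubes to which the observations belong, and $\|\mathbf W-\mathbf 1\|_n\le M$. Given these cubes, the $\mathbf x_i$ are independent. Hence

$$k\,\mathbb EE_2^2\le CM^2\{kK^{-2\beta}+(k/n)K^{-2\beta_m}\}\to0 .$$

Given the covariates, $E_3$ is centered, so it is uncorrelated with $E_1+E_2$. Moreover,

$$k\,\mathbb E(E_3^2\mid\mathbf x_1,\dots,\mathbf x_n)\le\frac{\max(1,\bar q)}{1-\kappa}\,\big\|\mathbf W\tilde\sigma/\sqrt q\,\big\|_n^2 .$$

The last norm is bounded by a constant, so $\bar q$ may be replaced by $\mathbb Eq$ at a cost $o(1)$ in expectation. Finally,

$$\mathbf W-w=(I-\Pi)(w_K-w)-\Pi(w-1),$$

and $w_K\to w$ in $L^2$, uniformly over $f\le L$. Lemma A.2 and Minkowski's inequality complete the proof. □

**Proof of Theorem 3.3.1.** Under **H2**, the choice $K=\lceil(nk^{1/(2\beta)})^{1/2}\rceil$ satisfies the conditions of Lemma A.3. Fix $s>0$.

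We first find, for each $\theta_0\in\Theta$, a plan with $U(\theta_0)<B_R(\theta_0)+s$. Let $(q^*,w^*)$ be optimal for $\theta_0$ at $\rho$. If $\rho=0$, use instead a small positive fraction, as Lemma A.1(a) allows. Take

$$m^\circ=m_0,\qquad q=(1-\kappa)q^*+\kappa,\qquad w=w^*1\{|w^*|\le\ell\}.$$

Then $\mathbb Eq\le1$ and $V(q,w)\le V(q^*,w^*)/(1-\kappa)$. Since $w^*\in\mathcal W\subset L^2$,

$$M\eta(w-1)\le(\ell+1)\,\mathbb E(|w^*|1\{|w^*|>\ell\})\to0\qquad(\ell\to\infty).$$

It suffices to take $\kappa$ small and then $\ell$ large.

The functions $U$ and $B_R$ are continuous in $\theta$. By compactness, $\Theta$ is covered by finitely many open sets, each having a plan with $U<B_R+s$ on it. Let $3r$ be a Lebesgue number of this cover.

Measure the responses of the first $k_0=\lfloor k^{1/2}\rfloor$ units. On a fixed grid, compute the histogram and the cell means and standard deviations of the responses. The functions in $\Theta$ are equicontinuous. So, if the grid is fine enough, Chebyshev's inequality shows that this estimator $\widehat\theta$ satisfies $\Pr_\theta(\|\widehat\theta-\theta\|_\infty<r)\to1$, uniformly under **D1** and **D2**.

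Select the first set of the cover that contains all the points of $\Theta$ at distance less than $r$ from $\widehat\theta$, or the first set of the cover if there is none. Apply its plan to the other $n-k_0$ units, with budget $k-k_0$. These units are independent of the pilot. With probability tending to one, the selected set contains $\theta$. Otherwise the normalized risk is still bounded, because each of the finitely many functions $U$ is bounded on $\Theta$.

By Lemma A.3, the upper limit in the statement is at most $s$ for this procedure. Letting $s=s_n$ tend to zero slowly enough proves the first assertion. For the second, repeat the argument with $w\equiv1$ and $\mathcal L=L^2$. □

**Proof of Theorem 3.3.2.** Write $\theta_0=(f,m,\sigma)$. Expectations of fixed functions are taken under $f$. We may assume that exactly $k$ responses are measured.

We use the van Trees inequality (Gill and Levit, 1995). Fix a smooth density $\varpi$ on $[-1/2,1/2]$ that vanishes at the endpoints and has finite Fisher information $I_0$. For a smooth family of laws of the data with information $I(t)$, and a smooth function $\psi$,

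$$\int\mathbb E_t\{\widehat\mu-\psi(t)\}^2\varpi(t)\,dt\ge\frac{(\int\psi'\varpi)^2}{I_0+\int I\varpi}. \tag{A.3}$$

The selected indices are functions of the past and of the randomization, so they contribute no factor to the likelihood.

Fix $h>0$ and a Lipschitz function $b$ with $\mathbb Eb=0$. Put

$$\Delta=h/\sqrt k,\qquad f_t=f\,(1+t\Delta\rho\,b).$$

All remainders below are uniform in $t$. Note that $n\Delta^2\rho^2\to h^2\rho$.

If each $\mathbf x_i$ has marginal density $f_t$ and $u$ is continuous, then every procedure satisfies

$$\mathbb E_t\sum_i\delta_iu^2(\mathbf x_i)\le k\{\|u\|_\rho^2+o(1)\}. \tag{A.4}$$

This is clear for $\rho=0$. For $\rho>0$, it follows from (A.2) and the bound $\sum_i\delta_iu^2(\mathbf x_i)\le k\lambda^2+\sum_i(u^2(\mathbf x_i)-\lambda^2)_+$.

(a) Let $a\in\mathcal A$ be Lipschitz. The parameters $(f_t,m+t\Delta a,\sigma)$ lie in the given neighborhood for large $n$. Their mean $\psi(t)$ satisfies

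$$\psi'(t)=\Delta\{\mathbb Ea+\rho\,\mathbb E(bm)+o(1)\}.$$

The score is $\sum_i\partial_t\log f_t(\mathbf x_i)+\Delta\sum_i\delta_i\epsilon_ia(\mathbf x_i)/\sigma(\mathbf x_i)$. Given the covariates, the second sum is a martingale in the order of measurement. By (A.4),

$$I(t)\le h^2\{\|a/\sigma\|_\rho^2+\rho\,\mathbb Eb^2+o(1)\}. \tag{A.5}$$

Apply (A.3), let $n\to\infty$ and then $h\to\infty$, and use $x^2/y\ge2x-y$. We get

$$\liminf_n\mathcal M_n(\theta_0,r)\ge J_\rho(a)+\rho\{2\mathbb E(bm)-\mathbb Eb^2\}. \tag{A.6}$$

The supremum over $a$ and $b$ is $B_R(\theta_0)$, by Lemma A.1(b).

(b) We prove (A.6) for $a=\chi/f$, where $\chi$ is any Lipschitz function, not necessarily additive. These functions are uniformly dense in $C(\mathcal C)$, so Lemma A.1(b) with $\mathcal L=L^2$ then gives the result. The idea is to imitate the perturbation $a$ by a rough additive one that is correlated with a rough perturbation of the density.

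*The prior.* By **H3**, there are integers $K=K_n$ with

$$n^2/(kK)\to0,\qquad K^\beta/\sqrt k\to0 .$$

In particular, $K/n\to\infty$. Put $c_n=(\Delta K^\beta)^{1/2}$, $\tau_1=c_nK^{-\beta_f}$ and $\tau_2=c_nK^{-\beta_m}$. Then $c_n\to0$ and $\tau_1\tau_2=\Delta$.

Let $\phi$ be Lipschitz and $1$-periodic, with $|\phi|\le1$, $\phi(0)=0$ and $\int_0^1\phi=0$. The number $\phi_2=\int_0^1\phi^2$ can be made arbitrarily close to $1$. Let $j(\mathbf x)=\max(1,\lceil Kx_1\rceil)$ be the index of the slab that contains $\mathbf x$, and put

$$e(\mathbf x)=\tau_1\,\phi(Kx_1)\,\chi(j(\mathbf x)/K,x_2,\dots,x_d).$$

Given $t$, draw independent pairs of signs $(\xi_j,\zeta_j)$, $1\le j\le K$, with probabilities $(1+t\xi_j\zeta_j)/4$. Define

$$f_{t,\xi}(\mathbf x)=f_t(\mathbf x)+\xi_{j(\mathbf x)}e(\mathbf x),\qquad m_\zeta(\mathbf x)=m(\mathbf x)+\tau_2\,\zeta_{j(\mathbf x)}\phi(Kx_1).$$

The function $m_\zeta$ is additive, and $e$ integrates to zero on every slab. Both perturbations vanish on the boundaries between slabs. Their supremum norms are $O(\tau_1)$ and $O(\tau_2)$, and their Lipschitz constants are $O(K\tau_1)$ and $O(K\tau_2)$. So their Hölder norms are $O(c_n)$, and all these parameters lie in the given neighborhood for large $n$.

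Let $\psi(t)$ be the average of $\mu=\int m_\zeta f_{t,\xi}$ over the signs. Since $\mathbb E_t(\xi_j\zeta_j)=t$,

$$\psi'(t)=\Delta\{\phi_2\,\mathbb Ea+\rho\,\mathbb E(bm)+o(1)\}.$$

Given $t$, the mean $\mu$ is a sum of $K$ independent terms of size $O(1/K)$, so its variance is $O(1/K)=o(1/k)$. By Minkowski's inequality, we may replace $\mu$ by $\psi(t)$ in the Bayes risk. It remains to prove (A.5) for the law of the data $\mathcal D$ averaged over the signs. Then (A.6) follows as in (a), on letting $\phi_2\to1$.

*The score.* The score of this mixture is $\mathbb E_t(S_1+S_2\mid\mathcal D)$, where

$$S_1=\Delta\rho\sum_i\frac{bf}{f_{t,\xi}}(\mathbf x_i),\qquad S_2=\sum_j\frac{\xi_j\zeta_j}{1+t\xi_j\zeta_j}.$$

Put $G=\Delta\rho\sum_i\{b(\mathbf x_i)-\int bf_t\}$. Given $\xi$, the terms of $S_1-G$ are i.i.d. and uniformly $o(\Delta\rho)$. Their mean is $-\Delta\rho\int b\,\xi_{j(\cdot)}e$, which is $O(\Delta/K)$ because $b$ is Lipschitz and $e$ has mean zero on each slab. Therefore

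$$\mathbb E_t(S_1-G)^2=o(1),\qquad\mathbb E_tG^2=\mathbb E_tS_1^2+o(1)=h^2\rho\,\mathbb Eb^2+o(1).$$

Each term of $S_2$ has mean zero given $\xi$ and the covariates, so $\mathbb E_t(GS_2)=0$. Hence (A.5) will follow from

$$\mathbb E_t\{\mathbb E_t(S_2\mid\mathcal D)\}^2\le h^2\{\|a/\sigma\|_\rho^2+o(1)\}. \tag{A.7}$$

*The posterior of the signs.* With sums over the units in slab $j$, put

$$u_j=\tanh\sum_i\operatorname{artanh}\frac{e(\mathbf x_i)}{f_t(\mathbf x_i)},\qquad\Lambda_j=\tau_2\sum_i\delta_i\,\phi(Kx_{i1})\frac{y_i-m(\mathbf x_i)}{\sigma^2(\mathbf x_i)} .$$

Given $t$ and $\mathcal D$, the pairs of signs are independent, with probabilities proportional to $(1+t\xi_j\zeta_j)(1+u_j\xi_j)(1+\zeta_j\tanh\Lambda_j)$. It follows that

$$\mathbb E_t(S_2\mid\mathcal D)=\sum_jZ_j,\qquad Z_j=\frac{u_j\tanh\Lambda_j}{1+t\,u_j\tanh\Lambda_j},\qquad|Z_j|\le\frac{|u_j\Lambda_j|}{1-|u_j|/2}.$$

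The same formula holds after any number of measurements. So each $Z_j$ is the final value of a martingale that starts at zero. Each measurement changes only one of these martingales, and thus the $Z_j$ are orthogonal. Let $n_j$ be the number of units in slab $j$.

*Slabs with one unit.* If slab $j$ contains only unit $i$, then

$$u_j^2\le\tau_1^2\{a^2(\mathbf x_i)+o(1)\}.$$

Whether unit $i$ is measured does not depend on $\epsilon_i$, so $\epsilon_i$ is independent of $\delta_i$, the signs and the covariates. Therefore

$$\mathbb E_t(\Lambda_j^2\mid\mathbf x_1,\dots,\mathbf x_n,\delta_i)\le\delta_i\,\tau_2^2\{1+o(1)\}/\sigma^2(\mathbf x_i).$$

Under the mixture, each $\mathbf x_i$ has density $f_t$. By (A.4), these slabs contribute at most $\Delta^2k\{\|a/\sigma\|_\rho^2+o(1)\}$ to $\sum_j\mathbb E_tZ_j^2$. This is the right side of (A.7).

*Slabs with several units.* With constants $C$ that do not depend on $n$, we always have

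$$|u_j|\le C\tau_1n_j,\qquad|Z_j|\le2|u_j\Lambda_j|,\qquad\mathbb E_t(\Lambda_j^2\mid\mathbf x_1,\dots,\mathbf x_n)\le C\tau_2^2n_j^2 .$$

The count $n_j$ is binomial with mean $O(n/K)=o(1)$, so $\mathbb E_t(n_j^4\,1\{n_j\ge2\})=O(n^2/K^2)$. These slabs therefore contribute $O(\Delta^2n^2/K)=O(n^2/(kK))=o(1)$. This proves (A.7). □

**Proof of Proposition 4.1.** For a continuous cost on a compact product, Kantorovich duality gives a continuous additive function $a\le\sigma$ such that $\mathbb Ea$ is the minimum of $\int\sigma\,d\gamma$ over the probability measures in $\Gamma$. Its two components may be taken conjugate to each other, so that $a=\sigma$ at some point of every horizontal and every vertical line (Santambrogio, 2015, Chapter 1).

Given $(x_1,x_2)$, choose such points $(x_1,x_2')$ and $(x_1',x_2)$. Then

$$a(x_1,x_2)=\sigma(x_1,x_2')+\sigma(x_1',x_2)-a(x_1',x_2')\ge2\min\sigma-\max\sigma\ge-\min\sigma .$$

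So $|a|\le\sigma$, and Theorem 3.2.2(a) gives $T\ge\mathbb Ea$. The reverse inequality follows from (4). The formula follows because the countermonotone coupling minimizes the integral of a continuous supermodular function (Tchen, 1980). □

**Proof of Proposition 4.2.** Put $u_0=\min(z,cd/2)$ and $\omega=2u_0/(cd)\in(0,1]$, and define

$$a(\mathbf x)=e^{u_0}\Big(1+c\sum_\alpha x_\alpha-u_0\Big).$$

Convexity gives $a\le\sigma$, with equality on the hyperplane $\mathcal H=\{c\sum_\alpha x_\alpha=u_0\}$. Also $a\ge a(\mathbf 0)\ge-1\ge-\sigma$, and $a(\mathbf 0)=-\sigma(\mathbf 0)$ if $\omega<1$.

Wang and Wang (2011) proved that a distribution on $[0,1]$ with a nonincreasing density and mean at least $1/d$ is the common marginal of $d$ variables with a constant sum. Let $\mathcal U_s$ be the uniform law on $[0,s]$, and let $\mathcal U_0$ be the point mass at zero. For $0<s\le1$, the law $(1-\omega)\mathcal U_s+\omega\,\mathcal U_1$ has a nonincreasing density and mean at least $\omega/2\ge1/d$, because $u_0\ge c$.

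Apply their result and take a weak limit as $s\downarrow0$. This gives a probability measure $\nu$ on $\mathcal H\cap\mathcal C$ with all marginals equal to $(1-\omega)\mathcal U_0+\omega\,\mathcal U_1$. Let $\gamma$ be $\omega^{-1}\nu$ minus a mass $\omega^{-1}-1$ at the origin. Then $\gamma\in\Gamma$ and

$$\int\sigma\,d|\gamma|=\int a\,d\gamma=\mathbb Ea=e^{u_0}(1+cd/2-u_0).$$

By Theorem 3.2.2(a), this number is $T$. □

**The second row of Table 1.** Let $Q$ be the product probability measure proportional to $\sigma^{-1}dP$. For the fixed design $q_N=\sigma/\mathbb E\sigma$, the first-order condition used in Lemma A.1 gives

$$\min_{w\in\mathcal W}V(q_N,w)=\max_{a\in\mathcal A}J(q_N,a)=\frac{\mathbb E\sigma}{\mathbb E\sigma^{-1}}\ \sup_{a\in\mathcal A\setminus\{0\}}\frac{(\mathbb Ea)^2}{\int a^2dQ}.$$

The supremum is the squared norm of the projection of $dP/dQ$ onto $\mathcal A$ in $L^2(Q)$, which equals $1+d\{\mathbb Ee^{cX_1}\,\mathbb Ee^{-cX_1}-1\}$. For $c=1$, the minimum is therefore $e^d\{1+d(e+e^{-1}-3)\}$.
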